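# A triangle inequality for Poincaré constants – application to mixtures and coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square root $\ell$ of a Poincaré constant is a length. We ask whether it adds up like one when a probability measure is cut into pieces. For a density $\rho$ on the line, we prove that the value of $\ell$ for the truncation to $[a,b]$ is a distance between $a$ and $b$ if and only if $\rho^{-1/2}$ is convex.

We then allow arbitrary pieces. If a log-concave law on the line, or a product of such laws, is a mixture of measures $\mu_i$, then its constant $\ell$ is at most $\sum_i\ell(\mu_i)$. Nothing is assumed about the weights, shapes or overlaps of the components, and the bound is sharp. For general log-concave measures in any dimension, we prove the same sharp inequality for inverse Cheeger constants, and the inequality for $\ell$ up to a factor $\sqrt3\,\pi/4<1.37$.

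**Keywords:** Poincaré inequality, Spectral gap, Truncated distribution, Mixture, Log-concave measure, Cheeger constant, Plank problem.

## 1. Introduction

### 1.1 Motivation

In global sensitivity analysis, the total Sobol index of an input with law $\mu$ is bounded by the Poincaré constant $C_P(\mu)$ times a normalized mean squared derivative [9]. Input laws are often truncated. For this reason Roustant, Barthe and Iooss [14] studied $C_P(\mu_{|[a,b]})$ as a function of the interval. They showed that it increases with the interval, computed it for several laws, and drew its level lines.

Put
$$\ell(\mu)=\sqrt{C_P(\mu)},\qquad \ell(a,b)=\ell(b,a)=\ell(\mu_{|[a,b]}),\qquad \ell(a,a)=0 .$$
Monotonicity bounds each part by the whole. Our question is whether the parts also bound the whole: *is $\ell(a,b)$ a distance?* It is one for the uniform law, where $\ell(a,b)=|b-a|/\pi$.

Cutting an interval is one way to write a law as a mixture $\mu=\sum_i w_i\mu_i$ of probability measures, with positive weights. So we also ask when
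$$\ell(\mu)\le\sum_i\ell(\mu_i). \tag{1.1}$$
Some assumption is needed, since a mixture of two distant uniform laws has no Poincaré inequality. Inequality (1.1) is a spectral counterpart of the plank theorem and of Kadets' theorem on inradii [8].

The usual bounds for mixtures [5, 15] and for decomposed Markov chains [7] involve the overlap or the flow between components. E. Milman's stability results [11] replace this information by log-concavity, with constants that depend on the weights.

The closest earlier results concern eigenvalue ratios. For $n$ components, the min-max principle shows that the $n$-th nonzero Neumann eigenvalue of $\mu$ satisfies $\lambda_n\ge\min_i\ell(\mu_i)^{-2}$. A bound $\lambda_n\le Cn^2\lambda_1$ therefore gives
$$\ell(\mu)\le\sqrt C\,n\max_i\ell(\mu_i). \tag{1.2}$$
Liu [10] proved such a bound under nonnegative curvature, with a universal $C$. The value $C=1$ follows on the line from Ashbaugh and Benguria [1]. Tang and Zhang [16] recently obtained it for convex domains when $n\le3$. Even with $C=1$, (1.2) charges every piece as much as the largest one. It gives (1.1) only when all the $\ell(\mu_i)$ are equal.

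### 1.2 Aim and plan

Our aim is to answer the first question completely and to prove (1.1) for arbitrary components. To our knowledge neither problem has been considered before.

Section 2 recalls the tools. Section 3 characterizes the densities for which $\ell(a,b)$ is a distance (Theorem 1).

Section 4 proves (1.1), and a stronger covering inequality, for log-concave laws on the line and their products (Theorem 2). It then treats all log-concave measures on $\mathbb R^d$ (Theorem 3). There the result is sharp for Cheeger constants, while for Poincaré constants we fall short of (1.1) by a factor less than $1.37$.

Section 5 gives applications. Two technical lemmas are proved in the Appendix.

## 2. Background on Poincaré inequalities

### 2.1 Definitions

All measures are absolutely continuous. For a probability measure $\mu$ on $\mathbb R^d$, let $\ell(\mu)$ and $D(\mu)$ be the best constants in
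$$\mathrm{Var}_\mu(g)\le\ell(\mu)^2\int|\nabla g|^2d\mu,\qquad \inf_c\int|g-c|\,d\mu\le D(\mu)\int|\nabla g|\,d\mu,$$
for bounded Lipschitz $g$. Thus $D(\mu)$ is the inverse Cheeger constant. On the line, with density $\rho$ and distribution function $F$, it is the essential supremum of $\min(F,1-F)/\rho$ [3].

For a measurable $h:\mathbb R^d\to[0,1]$ with $\int h\,d\mu>0$, we write $\mu_h=h\mu/\int h\,d\mu$. We also let $K_\mu(h)$ be the best constant in
$$\inf_c\int(g-c)^2h\,d\mu\le K_\mu(h)^2\int|\nabla g|^2d\mu .$$
Since $h\le1$, we have $K_\mu(h)\le\ell(\mu_h)$ and $K_\mu(h)\le\ell(\mu)$.

### 2.2 Perturbation and transport

We use the following standard facts; see [14, Lemmas 1, 2, 4, 5] for the first three.

- If the density is multiplied by a function with values in $[e^{-\varepsilon},e^{\varepsilon}]$, then $\ell$ changes by a factor at most $e^{\varepsilon}$. The same holds for $K_\mu(h)$.
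- Taking the image by a 1-Lipschitz map does not increase $\ell$. The same holds for $D$.
- On the line, restriction to an interval does not increase $\ell$ or $K_\mu(h)$, because test functions can be extended by constants. Moreover $\ell(a,b)\to\ell(\mu)$ when $[a,b]$ increases to the interval supporting $\mu$.
- The constant $\ell$ of a product is the largest constant of its factors.

We call a law *log-affine* if its density is proportional to $e^{Hx}$ on an interval, of length $L\le\infty$. By [14, Proposition 5] and scaling, such a law satisfies
$$\ell^{-2}=\frac{H^2}4+\frac{\pi^2}{L^2}. \tag{2.1}$$
Its *profile* $A=\rho\circ F^{-1}$ is affine on $(0,1)$, with slope $H$.

### 2.3 Spectral interpretation

Let $\rho$ be positive and $C^2$ on $[a,b]$, and let $\lambda=\ell(a,b)^{-2}$. By [14, Theorem 2] there is a function $f$ of mean zero with
$$(\rho f')'=-\lambda\rho f,\qquad f'(a)=f'(b)=0,\qquad f'>0\text{ on }(a,b).$$
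Following Payne and Weinberger [13], put
$$\varphi=\rho^{-1/2},\qquad\gamma=\varphi'/\varphi,\qquad p=\sqrt\rho\,f,\qquad Y=\sqrt\rho\,f'.$$
Then
$$p'=Y-\gamma p,\qquad Y'=\gamma Y-\lambda p, \tag{2.2}$$
and hence
$$Y''=(q-\lambda)Y,\qquad q=\gamma'+\gamma^2=\varphi''/\varphi. \tag{2.3}$$
The function $Y$ is positive on $(a,b)$ and vanishes at both ends. The density is log-concave exactly when $\gamma$ is nondecreasing.

## 3. The triangle inequality on intervals

**Theorem 1.** *Let $\mu$ have a positive, locally Lipschitz density $\rho$ on an open interval $\Omega$. The following are equivalent.*

1. *The function $\rho^{-1/2}$ is convex.*
2. *The function $\ell(a,b)$ is a distance on $\Omega$.*
3. *For all $a<b$ in $\Omega$, $\ell(a,b)\le(b-a)/\pi$.*

*If these hold and $\rho$ is $C^2$, then for $a<b<c$ the equality $\ell(a,c)=\ell(a,b)+\ell(b,c)$ holds if and only if $\rho^{-1/2}$ is affine on $[a,c]$.*

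Statement 3 is the Payne–Weinberger bound. The first step of the proof uses a scaled Prüfer angle, as in [1].

*Proof.* $1\Rightarrow2$. By monotonicity it suffices to treat $a<b<c$. By mollifying $\varphi$ we may assume that it is $C^2$, so that $q\ge0$.

Given $l>0$, a solution of $Y''=(q-l^{-2})Y$ has an angle $\theta=\arg(lY'+iY)$, which satisfies
$$l\theta'=1-q\,l^2\sin^2\theta. \tag{3.1}$$
Let $l_1=\ell(a,b)$ and $l_2=\ell(b,c)$. The functions $Y$ of the two truncations give angles $\theta_1$ and $\theta_2$. They solve (3.1) with $l_1$ and $l_2$, go from $0$ to $\pi$, and stay in $(0,\pi)$ in between. Put $l=l_1+l_2$ and define a continuous function $\psi$ by
$$l\psi=l_1\theta_1\ \text{ on }[a,b],\qquad l\psi=l_1\pi+l_2\theta_2\ \text{ on }[b,c].$$
Concavity of the sine gives $l\sin\psi\ge l_j\sin\theta_j\ge0$ on the $j$-th interval, and the first inequality is strict in its interior. Therefore
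$$l\psi'=1-q\,l_j^2\sin^2\theta_j\ge1-q\,l^2\sin^2\psi. \tag{3.2}$$

Let $\theta$ solve (3.1) with this $l$ and $\theta(a)=0$. By comparison, $\theta\le\psi<\pi$ on $[a,c)$. The corresponding solution $Y$ thus has no zero in $(a,c)$. Sturm's comparison theorem gives $l^{-2}\le\ell(a,c)^{-2}$, which is the triangle inequality.

Equality means that $\theta(c)=\pi=\psi(c)$. By Gronwall's lemma this happens exactly when (3.2) is an equality throughout, that is, when $q=0$ on $[a,c]$.

$2\Rightarrow3$. Cut $[a,b]$ into $n$ equal intervals. By bounded perturbation of the uniform law, each has $\ell\le(1+o(1))(b-a)/(n\pi)$, uniformly as $n\to\infty$. Sum these bounds.

$3\Rightarrow1$. Let $y$ be Lipschitz on $[a,b]$ and vanish at the ends. Let $g$ be the primitive of $y/\rho$ with $\int_a^b g\rho=0$. Then $\int y^2/\rho=-\int gy'$, so the Cauchy–Schwarz and Poincaré inequalities give
$$\int_a^b y^2/\rho\le\ell(a,b)^2\int_a^b y'^2/\rho .$$
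Take $y=S/\varphi$ with $S(x)=\sin\frac{\pi(x-a)}{b-a}$. By statement 3, $\int S'^2\le\int(S'-\gamma S)^2$. In other words,
$$\int(\gamma^2\chi-\gamma\chi')\ge0 \tag{3.3}$$
for $\chi=S^2\,1_{[a,b]}$.

After normalization, these functions form an approximate identity as $b-a\to0$. Averaging translates and passing to the limit, we obtain (3.3) for every nonnegative Lipschitz $\chi$ with compact support in $\Omega$. For $\chi=\varphi\xi$ it reads $-\int\varphi'\xi'\ge0$. Hence $\varphi$ is convex. ∎

## 4. Mixtures and coverings

### 4.1 Log-concave laws on the line and their products

**Theorem 2.** *Let $\mu$ be a log-concave probability measure on $\mathbb R$, or a finite product of such measures. Let $(h_i)$ be a finite or countable family of measurable functions with values in $[0,1]$ and positive integrals. If $\alpha_i>0$ and $\sum_i\alpha_ih_i\ge1$ holds $\mu$-almost everywhere, then*
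$$\ell(\mu)\le\sum_i\alpha_i\,\ell(\mu_{h_i}).$$
*In particular, (1.1) holds for every way of writing $\mu$ as a finite or countable mixture.*

Equality holds for a uniform law cut into any intervals. The components may now overlap, so their angles can no longer be placed end to end. We construct instead one probability density that bounds the cost of every piece from below. It plays the role of a relative width measure in the plank problem [6].

**Proposition 1.** *Let $\mu$ have a smooth, positive, log-concave density $\rho$ on $[a,b]$. There is a probability density $\sigma$ on $[a,b]$ such that*
$$K_\mu(h)\ge\ell(\mu)\int_a^b h\sigma\,dx\qquad\text{for every measurable }h:[a,b]\to[0,1].$$

We use the notation of Section 2.3. After an affine change of variable, $\lambda=1$ and $f(0)=0$. Multiplying $\rho$ and $f$ by constants, we may also assume $\rho(0)=f'(0)=1$.

Log-concavity enters only through the next lemma, proved in the Appendix. It says that $p$ rises no faster than a certain sine function, and still has enough mass on both sides of $0$.

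**Lemma 1.** *After a reflection $x\mapsto-x$ if necessary, there is $\eta\in[0,\pi/2)$ with the following properties. Put $\omega=\cos\eta$ and $M(\alpha)=\omega^{-3}\int_0^\alpha\sin^2t\,dt$.*

*(a) For all $x$, we have $\omega|p(x)|\le1$ and $M(\arcsin(\omega|p(x)|))\le\left|\int_0^xp^2\right|$.*

*(b) We have $\int_0^bp^2\ge M(\frac\pi2+\eta)$ and $\int_a^0p^2\ge M(\frac\pi2-\eta)$.*

*Proof of Proposition 1.*

**Step 1: transport of $f^2\mu$.** Let $P(t)=\omega^{-1}\sin\omega t$ for $|\omega t|\le\pi/2$, extended by constants to a $C^1$ function on $\mathbb R$. Define $T$ by
$$\int_0^{T(x)}P^2=\int_0^xp^2 .$$
Near $0$, each primitive is $x^3/3$ times a smooth function equal to $1$ at $0$. So $T$ is smooth near $0$, with $T'(0)=1$. Lemma 1(a) gives $|p|\le|P(T)|$, and therefore
$$0<T'=\frac{p^2}{P(T)^2}\le1. \tag{4.1}$$
Put $\Lambda=T(b)-T(a)$. We will show that $\sigma=T'/\Lambda$ has the required property.

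By Lemma 1(b),
$$\omega T(b)\ge\frac\pi2+\int_0^\eta\cos^2t\,dt,\qquad \zeta:=\Big(\frac\pi2-\omega|T(a)|\Big)_+\le\eta .$$
Since $\int_0^\zeta\cos^2t\,dt\ge\sin\zeta\cos\zeta$, it follows that
$$\omega\Lambda\ge\pi-\zeta+\sin\zeta\cos\zeta. \tag{4.2}$$
Let $U=1+P''/P$. It equals $\sin^2\eta$ for $|\omega t|<\pi/2$ and $1$ for $|\omega t|>\pi/2$, so
$$\int_{T(a)}^{T(b)}U=\Lambda-\omega(\pi-\zeta). \tag{4.3}$$

**Step 2: an angle for the piece.** The squared oscillation of a function on $[a,b]$ is at most a constant times its energy. Hence $K_\mu(\max(h,\varepsilon))^2\le K_\mu(h)^2+O(\varepsilon)$, and we may assume $\inf h>0$.

Put $s=1/K_\mu(h)\ge1$. Then $s^2$ is the first nonzero eigenvalue of the regular Sturm–Liouville problem
$$(\rho g')'=-s^2h\rho g,\qquad g'(a)=g'(b)=0 .$$
Its eigenfunction $g$ has exactly one zero, which is simple. We choose the sign so that $g(a)<0<g(b)$.

Let $W=\rho(g'f-gf')$. Then $(g/f)'=W/p^2$ and $W'=(1-s^2h)\rho fg$. With $P$, $P'$ and $U$ evaluated at $T(x)$, define
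$$G=\frac Pf\,g,\qquad B=\frac{P'}f\,g+\frac WP=\frac fP\,\rho g'+\Big(\frac{P'}f-\frac{\rho f'}P\Big)g .$$
The ratio $P/f$ is positive, and it is smooth at $0$. Each of the two terms in the bracket equals $1/x$ plus a smooth function near $0$. So $G$ and $B$ are Lipschitz on $[a,b]$, and $B>0$ at the only zero of $G$.

Using $p^2=P^2T'$ and writing $\delta=1/T'-T'$, we find
$$G'=T'B+\delta\,\frac WP,\qquad B'=T'(U-s^2h)G+\delta\,\frac{P'W}{P^2}.$$
Consequently
$$G'B-GB'=T'\big(B^2+(s^2h-U)G^2\big)+\delta\,\frac{W^2}{P^2},$$
and $\delta\ge0$ by (4.1).

Let $\beta=\sqrt{s^2-\sin^2\eta}$. The function $B+i\beta G$ avoids $(-\infty,0]$, so its argument $\Theta\in(-\pi,\pi)$ is Lipschitz. Since $s^2h-U\le\beta^2$,
$$\Theta'\ge T'\Big(\beta\cos^2\Theta+\frac{s^2h-U}\beta\sin^2\Theta\Big)\ge T'\,\frac{s^2h-U}\beta. \tag{4.4}$$

At both endpoints $W=0$, so $B/G=P'/P$. This ratio is $0$ at $b$ and $-c$ at $a$, where $c=\omega\tan\zeta\le\sin\eta$. Thus
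$$\Theta(b)=\frac\pi2,\qquad\Theta(a)=-\frac\pi2+\zeta_s,\qquad\zeta_s=\arctan\frac c\beta .$$
Integrating (4.4) and using (4.3), we get
$$s^2\int_a^bhT'\le\Psi(s):=\Lambda-\omega(\pi-\zeta)+\beta(\pi-\zeta_s).$$

**Step 3: concavity in $s$.** Regard $\Psi$ as a function of $s\ge1$. At $s=1$ we have $\beta=\omega$ and $\zeta_s=\zeta$, so $\Psi(1)=\Lambda$. Also
$$\Psi'(s)=\frac s\beta\big(\pi-\zeta_s+\sin\zeta_s\cos\zeta_s\big)=\frac s{\sqrt{s^2-\sin^2\eta+c^2}}\Big(\frac{\pi-\zeta_s}{\cos\zeta_s}+\sin\zeta_s\Big).$$
The first factor on the right is nonincreasing in $s$, because $c\le\sin\eta$. So is the second, because $\zeta_s$ is nonincreasing and
$$\frac d{dz}\Big(\frac{\pi-z}{\cos z}+\sin z\Big)=\frac{\sin z}{\cos^2z}\,(\pi-z-\sin z\cos z)\ge0\quad\text{on }[0,\pi/2).$$
By (4.2), $\Psi'(s)\le\Psi'(1)\le\Lambda$. Hence $\Psi(s)\le s\Lambda$, which gives $\int h\sigma\le1/s=K_\mu(h)$. ∎

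*Proof of Theorem 2.* We prove the stronger bound $\ell(\mu)\le\sum\alpha_iK_\mu(h_i)$.

In the setting of Proposition 1, it follows by integrating $\sum\alpha_ih_i\ge1$ against $\sigma$. For a general log-concave law on $\mathbb R$, restrict it to a compact interval inside its support and mollify the logarithm of the density. The facts in Section 2.2 then allow us to pass to the limit.

For a product, choose a factor $\nu$ with $\ell(\nu)=\ell(\mu)$. Let $\bar h_i$ be the average of $h_i$ over the other variables. Then $\sum\alpha_i\bar h_i\ge1$, and testing on functions of one variable gives $K_\nu(\bar h_i)\le K_\mu(h_i)$.

For a mixture, take $\alpha_i=1$ and $h_i=w_i\,d\mu_i/d\mu$. ∎

### 4.2 General log-concave measures

**Theorem 3.** *Let $\mu$ be a log-concave probability measure on $\mathbb R^d$, written as a finite mixture $\mu=\sum_{i=1}^nw_i\mu_i$ of arbitrary probability measures. Then*
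$$D(\mu)\le\sum_{i=1}^nD(\mu_i)\qquad\text{and}\qquad\ell(\mu)\le\frac{\sqrt3\,\pi}4\sum_{i=1}^n\ell(\mu_i).$$

The first inequality is an equality for a uniform law on the line cut into intervals. Thin boxes approach equality in every dimension.

The proof reduces the problem to log-affine laws. For these, Theorem 2 handles $\ell$ and the following proposition handles $D$.

**Proposition 2.** *If a log-affine law with profile $A$ is a finite mixture $\sum w_i\nu_i$, then $\sum D(\nu_i)\ge1/(2A(\frac12))$.*

*Proof.* Write $D_i=D(\nu_i)$. We may assume that $1/D_i\ge2A(\frac12)$ for all $i$. Since $A\ge0$, its slope satisfies $|H|\le2A(\frac12)\le1/D_i$.

Let $F_j$ be the distribution function of the measure $w_j\nu_j$. Put $F=\sum F_j$ and $e_j=\min(F_j,w_j-F_j)$. Then $e_j\le D_jF_j'$ almost everywhere. By summation and continuity,
$$\sum_je_j/D_j\le A(F)\quad\text{wherever }0<F<1 .$$

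Number the components so that their medians satisfy $m_1\le\dots\le m_n$, and put $u_i=\sum_{j<i}w_j+w_i/2$. At the point $m_i$ we have $e_i=w_i/2$ and $F=u_i-\sum_{j<i}e_j+\sum_{j>i}e_j$. Thus, at that point,
$$\frac{w_i}{2D_i}+\sum_{j\ne i}\frac{e_j}{D_j}\le A(u_i)+|H|\sum_{j\ne i}e_j .$$
As $|H|\le1/D_j$, we get $D_i\ge w_i/(2A(u_i))$. Finally $\sum w_iu_i=\frac12$ and $1/A$ is convex, so Jensen's inequality concludes the proof. ∎

The reduction uses the distance to an isoperimetric boundary. This method is due to Gromov and Buser (see [4, 12], and [17] for a recent sharp application), and we claim no novelty for it.

Let $\mu=e^{-V}dx$, with $V$ smooth and convex on $\mathbb R^d$. Let $I(u)$ be the least $\mu$-perimeter of a set of measure $u$. We need the following facts [12, Theorem 2.3, Corollary 2.5 and Section 2.4]. For each $u_0\in(0,1)$ there is an open set $E$ of measure $u_0$, whose boundary is negligible and contains a smooth hypersurface $\Sigma$ such that:

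- $\int_\Sigma e^{-V}=I(u_0)>0$;
- with $\mathbf n$ the outer normal and $\kappa_j$ the principal curvatures, $\sum\kappa_j-\partial_{\mathbf n}V$ is a constant $H$ on $\Sigma$;
- for $x\notin\partial E$, every nearest point to $x$ in $\partial E$ lies in $\Sigma$.

When $d=1$, one can take for $E$ a half-line [2].

**Lemma 2.** *In this setting, some 1-Lipschitz function sends $\mu$ to a log-affine law whose profile satisfies $A(u_0)=I(u_0)$.*

*Proof.* Let $S$ be the signed distance to $\partial E$, negative in $E$. In normal coordinates, the law of $S$ has density
$$r(t)=\int_\Sigma1_{\{S(y+t\mathbf n)=t\}}\,e^{-V(y+t\mathbf n)}\prod_j(1+t\kappa_j)\,dy .$$
The integrand is log-concave in $t$, with logarithmic derivative $H$ at $0$. So $k(t)=e^{-Ht}r(t)$ is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$, and $k(0)=I(u_0)$.

Let $F$ be the distribution function of $S$. Integration by parts gives, for almost every $t$,
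$$r(t)-H\,(F(t)-u_0)=k(0)+\int_0^te^{Hv}\,dk(v)\le I(u_0).$$
Thus $r\le A(F)$, where $A(u)=I(u_0)+H(u-u_0)$. In particular $A\ge0$ on $[0,1]$, and so $A>0$ on $(0,1)$.

The map $t\mapsto\int_{u_0}^{F(t)}du/A(u)$ is therefore 1-Lipschitz on the range of $S$. Its composition with $S$ has a law with profile $A$. ∎

Define a function $j$ on $[0,1]$ by
$$j(u)=\frac{(1-t^2)^2}\pi,\qquad u=\frac12-\frac{3t-t^3}4,\qquad-1\le t\le1 .$$
It is the profile of a rescaled density proportional to $\cosh^{-4}x$. The next lemma is proved in the Appendix.

**Lemma 3.** *(a) A log-affine law with $\ell\le1$ has profile $A\ge j$.*

*(b) If $y$ is Lipschitz on $[0,1]$ and vanishes at both ends, then $\int_0^1y^2/j^2\le\frac{3\pi^2}{16}\int_0^1y'^2$.*

*Proof of Theorem 3.* First convolve $\mu$ and all the $\mu_i$ with the law of $\varepsilon Z$, where $Z$ is a standard Gaussian vector. This increases each $\ell(\mu_i)$ and $D(\mu_i)$ by at most $O(\varepsilon)$. To see this, put $\bar g(x)=\mathbb E\,g(x+\varepsilon Z)$ and split
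$$g(x+\varepsilon Z)-c=\big(g(x+\varepsilon Z)-\bar g(x)\big)+\big(\bar g(x)-c\big).$$
Apply the Gaussian inequality to the first term, and the inequality for $\mu_i$ followed by Jensen's inequality to the second.

The convolved measure tends to $\mu$ in total variation, and both constants are lower semicontinuous for this convergence. We may therefore assume that $\mu=e^{-V}dx$ with $V$ smooth and convex on $\mathbb R^d$.

Fix $u_0$ and apply Lemma 2. The resulting log-affine law is a mixture of the images of the $\mu_i$, whose constants are no larger than those of the $\mu_i$. We will also use the coarea inequality. For a bounded Lipschitz $g$ with distribution function $F$, and a Borel function $\psi\ge0$, it reads
$$\int\psi(g)|\nabla g|\,d\mu\ge\int\psi(t)\,I(F(t))\,dt. \tag{4.5}$$

*Cheeger constants.* As $A$ is affine and nonnegative, Proposition 2 gives
$$I(u_0)=A(u_0)\ge2A(\tfrac12)\min(u_0,1-u_0)\ge\frac{\min(u_0,1-u_0)}{\sum D(\mu_i)} .$$
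This holds for every $u_0$. Now use (4.5) with $\psi=1$, and the identity $\int\min(F,1-F)\,dt=\inf_c\int|g-c|\,d\mu$.

*Poincaré constants.* We may assume that $\sum\ell(\mu_i)$ is finite, and equal to $1$ by scaling. Theorem 2 shows that the log-affine law has $\ell\le1$. Lemma 3(a) gives $I(u_0)\ge j(u_0)$, for every $u_0$.

Let $g$ be centered, with variance $v$, and put $y(u)=\int_u^1F^{-1}$. Then $y\ge0$, $y(0)=y(1)=0$, and
$$\int_0^1y'^2=v=\int y(F(t))\,dt .$$
Take $\psi=(y/j)\circ F$ where $0<F<1$. Set $\psi=0$ elsewhere and at the atoms of the law of $g$. Then $\int\psi(g)^2d\mu\le\int_0^1y^2/j^2$. By (4.5), the Cauchy–Schwarz inequality and Lemma 3(b),
$$v\le\Big(\frac{3\pi^2}{16}\,v\Big)^{1/2}\Big(\int|\nabla g|^2d\mu\Big)^{1/2}.$$
This is the second inequality. ∎

**Remark.** We do not know whether the factor $\sqrt3\,\pi/4$ can be replaced by $1$. It can for product measures, by Theorem 2. By [16], it can also for uniform measures on convex bodies when there are at most three components and their constants are equal.

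## 5. Applications

### 5.1 Truncated input laws

The condition of Theorem 1 holds for all log-concave laws. These include the uniform, normal, exponential, triangular and Gumbel laws used in [14].

It also allows heavy tails. Student's law with $k$ degrees of freedom has $\varphi$ proportional to $(1+x^2/k)^{(k+1)/4}$, which is convex exactly when $k\ge1$. For the law of $e^X$ with $X\sim\mathcal N(0,\tau^2)$,
$$x^2\,\frac{\varphi''}\varphi=\frac{\log^2x}{4\tau^4}+\frac1{2\tau^2}-\frac14 .$$
So the lognormal law gives a distance exactly when $\tau^2\le2$.

Whenever the condition holds, statements 2 and 3 of Theorem 1 give
$$|\ell(a,b)-\ell(a',b')|\le\frac{|a-a'|+|b-b'|}\pi .$$
This controls how a screening bound reacts to a change of the truncation points, with a sharp constant that does not depend on the law. For example, the standard normal law truncated to $[1,\infty)$ has $C_P=1/3$ [14, Proposition 7]. Its truncation to $[0.9,\infty)$ therefore has $1/3\le C_P\le0.372$.

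### 5.2 Coverings and partitions

Theorem 2 gives the following statements in every dimension.

- If Lipschitz domains $E_i\subset[0,1]^d$ cover the cube up to a null set, their first nonzero Neumann eigenvalues satisfy $\sum\lambda_1(E_i)^{-1/2}\ge1/\pi$.
- If the standard Gaussian measure is a mixture of measures $\mu_i$, then $\sum\sqrt{C_P(\mu_i)}\ge1$.

By Theorem 3, however a convex body is partitioned into finitely many measurable pieces of positive volume, their inverse Cheeger constants add up to at least that of the body.

## Appendix

### Proof of Lemma 1

Recall that $\lambda=1$, $p(0)=0$, $p'(0)=Y(0)=1$, and that $\gamma$ is nondecreasing. Reflection replaces $p(x)$, $Y(x)$, $\gamma(x)$ by $-p(-x)$, $Y(-x)$, $-\gamma(-x)$, and preserves all these properties.

**A comparison principle.** Let $x_1\in[0,b]$ and $c\le\gamma(x_1)$. Let $(\bar p,\bar Y)$ solve (2.2) with $\gamma$ replaced by the constant $c$, and with
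$$\bar p(x_1)=p(x_1),\qquad0<\bar Y(x_1)\le Y(x_1).$$
We claim that $\bar Y$ has a first zero $\bar b\in(x_1,b]$ and that
$$\int_{x_1}^bp^2\ge\int_{x_1}^{\bar b}\bar p^2. \tag{A.1}$$

Indeed, $N=p/Y$ is nonnegative on $[x_1,b)$ and satisfies
$$N'=1-2\gamma N+N^2\le1-2cN+N^2 .$$
As long as $\bar Y>0$, the function $\bar N=\bar p/\bar Y$ solves $\bar N'=1-2c\bar N+\bar N^2$, and $\bar N(x_1)\ge N(x_1)$. So $N\le\bar N$. Then $Y'/Y=\gamma-N\ge\bar Y'/\bar Y$, which gives $Y\ge\bar Y$. Since $Y(b)=0$, the zero $\bar b$ exists.

Finally $(pY)'=Y^2-p^2$, so
$$\int_{x_1}^bp^2=p(x_1)Y(x_1)+\int_{x_1}^bY^2 .$$
The same identity holds for $(\bar p,\bar Y)$ on $[x_1,\bar b]$. This proves (A.1).

**Choice of $\eta$.** Let
$$J=Y^2-2\gamma pY+p^2=p'^2+(1-\gamma^2)p^2 .$$
By (2.2), $J'=-2\gamma'pY$. Since $p(x)$ has the sign of $x$, we get $J\le J(0)=1$. Thus
$$R(x):=\frac{p'^2+p^2-1}{p^2}\le\gamma(x)^2\qquad(x\ne0).$$
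Let $\Gamma$ be the smallest number at least $|\gamma(0)|$ such that
$$p'^2+(1-\Gamma^2)p^2\le1\quad\text{wherever }p'\ge0. \tag{A.2}$$
We claim that, after a reflection if necessary, there is $x_1\in[0,b]$ at which $p'\ge0$, $\gamma\ge\Gamma$, and (A.2) is an equality.

If $\Gamma=|\gamma(0)|$, take $x_1=0$ and reflect so that $\gamma(0)\ge0$.

Otherwise $\Gamma^2$ is the supremum of $R$ on $\{p'\ge0\}\setminus\{0\}$. It is attained at some $x_1\ne0$, because $\limsup_{x\to0}R\le\gamma(0)^2<\Gamma^2$. Reflect so that $x_1>0$. Then $|\gamma(x_1)|\ge\Gamma$ and $\gamma(x_1)\ge\gamma(0)>-\Gamma$, so $\gamma(x_1)\ge\Gamma$. The claim follows.

Apply the comparison principle with $c=\Gamma$ and $\bar Y(x_1)=p'(x_1)+\Gamma p(x_1)$. In both cases this number is positive and at most $Y(x_1)$. We have
$$\bar p'(x_1)=p'(x_1),\qquad\bar p''=(\Gamma^2-1)\bar p,\qquad\bar Y=\bar p'+\Gamma\bar p .$$
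If $\Gamma\ge1$, then $\bar p$ and $\bar p'$ are nondecreasing after $x_1$, so $\bar Y$ never vanishes. This is impossible. Hence $\Gamma=\sin\eta$ for some $\eta\in[0,\pi/2)$.

**Proof of (a).** Condition (A.2) is invariant under reflection, so take $x\ge0$. At a point where $p$ attains its maximum on $[0,b]$ we have $p'\ge0$. Thus (A.2) gives $\omega p\le1$. Where $\omega p<1$, it also gives
$$\frac d{dx}M(\arcsin(\omega p))=\frac{p^2p'}{\sqrt{1-\omega^2p^2}}\le p^2 .$$
This proves (a) up to the first point where $\omega p=1$. Beyond that point, if it exists, $\int_0^xp^2\ge M(\pi/2)$ and (a) holds as well.

**Proof of (b).** Since (A.2) is an equality at $x_1$,
$$\bar p(x)=\omega^{-1}\sin\big(\omega(x-x_1)+\alpha\big),\qquad\bar Y(x)=\omega^{-1}\cos\big(\omega(x-x_1)+\alpha-\eta\big),$$
where $\alpha=\arcsin(\omega p(x_1))$. So (A.1) gives $\int_{x_1}^bp^2\ge M(\frac\pi2+\eta)-M(\alpha)$. Part (a) gives $\int_0^{x_1}p^2\ge M(\alpha)$. Adding these proves the first bound.

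For the second, apply the comparison principle to the reflected system, with $x_1=0$, $c=-\Gamma\le-\gamma(0)$ and $\bar Y(0)=1$. Now $\bar p=\omega^{-1}\sin\omega x$ and $\bar Y=\omega^{-1}\cos(\omega x+\eta)$. So (A.1) gives $\int_a^0p^2\ge M(\frac\pi2-\eta)$. ∎

### Proof of Lemma 3

(a) In terms of the parameter $t$, we have $j'(u)=16t/(3\pi)$. So $j$ is concave. Its tangent line at the parameter $t$ takes the value $(3+6t^2-t^4)/(3\pi)$ at $u=\frac12$.

By symmetry, assume that the slope $H$ of $A$ is nonnegative. If $H=0$, then (2.1) gives $A=1/L\ge1/\pi\ge j$. If $H\ge16/(3\pi)$, then $A(u)\ge Hu\ge j(u)$.

In the remaining case, write $H=16t/(3\pi)$ with $0<t<1$, and put $c=64/(9\pi^2)<0.73$. Formula (2.1) and $\ell\le1$ give $L\le\pi(1-ct^2)^{-1/2}$. Hence
$$\frac{HL}2\le\frac{8t}{3\sqrt{1-ct^2}}\le3\operatorname{artanh}t-\operatorname{artanh}\frac t3=:\xi .$$

To check the second inequality, compare the coefficients of $t^{2k+1}/(2k+1)$. On the right they are $3-3^{-2k-1}$. On the left they are
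$$b_0=\frac83,\qquad b_{k+1}=c\,\frac{2k+3}{2k+2}\,b_k .$$
The two agree for $k=0$. For $k\ge1$ we have $b_k\le b_1=4c<3-\frac1{27}$.

Now $e^{2\xi}=\frac{(1+t)^3(3-t)}{(1-t)^3(3+t)}$, which gives $\coth\xi=(3+6t^2-t^4)/(8t)$. Since $A(1)-A(0)=H$ and $A(1)/A(0)=e^{HL}$,
$$A(\tfrac12)=\frac H2\coth\frac{HL}2\ge\frac{3+6t^2-t^4}{3\pi}.$$
So $A$ lies above the tangent line of $j$ with the same slope, and hence above $j$.

(b) As a function of $u$, $z=(1-t^2)^{3/2}$ is positive on $(0,1)$ and satisfies $z''=-\frac{16}{3\pi^2}\,z/j^2$. For $y$ with compact support in $(0,1)$,
$$\int y'^2-\frac{16}{3\pi^2}\int\frac{y^2}{j^2}=\int z^2\big((y/z)'\big)^2\ge0 .$$
The general case follows by density in $H^1_0(0,1)$ and Fatou's lemma. ∎

## References

1. M. S. Ashbaugh and R. D. Benguria. Eigenvalue ratios for Sturm–Liouville operators. *J. Differential Equations* 103 (1993).
2. S. G. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* 24 (1996).
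3. S. G. Bobkov and C. Houdré. Isoperimetric constants for product probability measures. *Ann. Probab.* 25 (1997).
4. P. Buser. A note on the isoperimetric constant. *Ann. Sci. École Norm. Sup.* 15 (1982).
5. D. Chafaï and F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 46 (2010).
6. R. J. Gardner. Relative width measures and the plank problem. *Pacific J. Math.* 135 (1988).
7. M. Jerrum, J.-B. Son, P. Tetali and E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* 14 (2004).
8. V. Kadets. Coverings by convex bodies and inscribed balls. *Proc. Amer. Math. Soc.* 133 (2005).
9. M. Lamboni, B. Iooss, A.-L. Popelin and F. Gamboa. Derivative-based global sensitivity measures: general links with Sobol' indices and numerical tests. *Math. Comput. Simulation* 87 (2013).
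10. S. Liu. An optimal dimension-free upper bound for eigenvalue ratios. arXiv:1405.2213.
11. E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177 (2009).
12. E. Milman. Sharp isoperimetric inequalities and model spaces for the curvature-dimension-diameter condition. *J. Eur. Math. Soc.* 17 (2015). Numbering as in arXiv:1108.4609.
13. L. E. Payne and H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* 5 (1960).
14. O. Roustant, F. Barthe and B. Iooss. Poincaré inequalities on intervals – application to sensitivity analysis. *Electron. J. Stat.* 11 (2017). Numbering as in arXiv:1612.03689.
15. A. Schlichting. Poincaré and log-Sobolev inequalities for mixtures. arXiv:1812.06464.
16. Q. Tang and H. Zhang. Sharp ratios for low-index Neumann eigenvalues on convex domains. arXiv:2607.05388.
17. *A sharp Buser inequality on closed manifolds with nonnegative Ricci curvature.* Preprint, arXiv:2612.49617.
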